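# Necessary and Sufficient Control Conditions for Strong Convergence of a Hybrid Approximate Proximal Point Method

Claude

*Autonomous unpublished manuscript*

We study the anchored hybrid proximal point method of Ceng, Liou, and Naraghirad in a real Hilbert space, allowing arbitrary relaxation parameters and relative error tolerances in $[0,1]$. We determine exactly which control sequences give strong convergence to the zero nearest to the anchor, for all maximal monotone operators having a zero and all proximal parameters bounded away from zero. In infinite dimensions the answer is given by a scalar linear system. In finite dimensions the exact condition is strictly weaker. For tolerances bounded away from one, we also compare the inexact and exact iterations under arbitrary positive proximal parameters. Applications to convex minimization are included.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $T$ is a maximal monotone operator on $H$ with domain contained in $C$. We suppose that the set $Z=T^{-1}(0)$ of solutions of

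$$0\in Tx \tag{1.1}$$

is nonempty. The proximal point method converges weakly to a solution [1], but it need not converge strongly [2]. Kamimura and Takahashi [4] and Xu [5] restored strong convergence by averaging each proximal step with an anchor $u$, as in Halpern's iteration [3].

In computations, the proximal step at $x_n$ produces only a pair $(\overline x_n,e_n)$ with

$$x_n+e_n\in\overline x_n+\lambda_nT\overline x_n, \tag{1.2}$$

where $\lambda_n>0$. Solodov and Svaiter [6] showed that the corrected point $\overline x_n-e_n$ can be used under the relative error criterion

$$\|e_n\|\le\eta_n\|x_n-\overline x_n\| \tag{1.3}$$

with a constant tolerance less than one. Anchored approximate proximal methods were developed in [7–9]. In 2011, Ceng, Liou, and Naraghirad [10] considered the scheme

$$x_0\in H,\qquad x_{n+1}=\alpha_nu+\beta_nP_C\big[(1-\gamma_n-\delta_n)x_n+\gamma_n(\overline x_n-e_n)+\delta_nf_n\big], \tag{1.4}$$

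where $u\in C$, $\{f_n\}$ is bounded, the coefficients lie in $[0,1]$, $\beta_n=1-\alpha_n$, and $\gamma_n+\delta_n\le1$. Their main result is the following.

**Theorem CLN** ([10, Theorem 3.1]). *Let $\{x_n\}$ satisfy (1.2)–(1.4) with $\lambda_n\to\infty$ and $\sup_n\eta_n<1$. Assume that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\gamma_n\to1$, and $\sum\delta_n<\infty$. Then $x_n\to P_Zu$ if and only if $e_n\to0$.*

Several later results bear on these hypotheses. For the exact iteration and an inexact version of it, Wang and Cui [11] replaced the conditions on $\lambda_n$ and $\gamma_n$ by $\liminf\lambda_n>0$ and $\liminf\gamma_n>0$. Under these two conditions and $\sup\eta_n<1$, the hybrid steps are strongly quasi-nonexpansive. The techniques of Maingé [12] and of Saejung and Wongchan [13] then apply, so we do not regard that case as new.

Further accuracy criteria for anchored proximal methods, including square-summable relative errors, appear in [14, 15]. Tolerances $\eta_n\ge1$ with $\sum(\eta_n-1)<\infty$ were examined for a related algorithm in [16]. More recently, Yang et al. [17] obtained convergence and rates for a relaxed Halpern proximal method with absolute errors in Euclidean space. Jiang and Yoon [18] obtained residual bounds for an anchored method with a different extrapolation and a different relative error test. To our knowledge, the exact range of parameters for (1.4) has not been determined.

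In this paper we determine that range. By *control sequences* we mean

$$\{\alpha_n\}\subset[0,1),\qquad \{\gamma_n\},\{\delta_n\},\{\eta_n\}\subset[0,1],\qquad \gamma_n+\delta_n\le1,$$

and we write $\beta_n=1-\alpha_n$ and $w_n=\gamma_n(1-\eta_n)$. We call the control sequences *admissible in $H$* if every sequence satisfying (1.2)–(1.4) with $\liminf\lambda_n>0$ converges strongly to $P_Zu$, for all $C$, $T$, $u$, $x_0$, and $\{f_n\}$ as above.

For nonnegative sequences, we write $a_n\prec b_n$ if for every $\epsilon>0$ there is $N$ such that

$$\sum_{k=m}^{n-1}a_k\le\epsilon\Big(1+\sum_{k=m}^{n-1}b_k\Big),\qquad\forall n>m\ge N. \tag{1.5}$$

This holds, for instance, if $\sum a_n<\infty$ or $a_n=o(b_n)$. To the control sequences we attach the system

$$\begin{aligned}p_0=0,\qquad p_{n+1}&=\alpha_n+\beta_n\big[(1-\gamma_n)p_n+\gamma_n\eta_nq_{n+1}\big],\\ q_n&=(1-\gamma_n)q_{n+1}+\gamma_n\eta_np_n,\qquad n\ge0,\end{aligned} \tag{1.6}$$

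which always has a solution with values in $[0,1]$. It has the form of the two-flux equations of radiative transfer [19]: step $n$ transmits the fraction $1-\gamma_n$, reflects $\gamma_n\eta_n$, and absorbs $w_n$.

Theorem 3.1 states that, in an infinite-dimensional space, admissibility is equivalent to

$$\sum_{n=0}^\infty\alpha_n=\infty,\qquad\delta_n\prec\alpha_n,\qquad\alpha_np_{n+1}\prec\alpha_n. \tag{1.7}$$

No monotonicity or convergence of the control sequences is assumed, and neither is $e_n\to0$. The last condition holds whenever $\alpha_n=o(w_n+w_{n+1})$. Thus the tolerances may tend to one, or equal one at every second step.

In a nonzero finite-dimensional space, admissibility is instead equivalent to

$$\sum_{n=0}^\infty\alpha_n=\infty,\qquad\delta_n\prec\alpha_n,\qquad\alpha_n\prec w_n \tag{1.8}$$

(Theorem 3.5), which is strictly weaker (Example 3.6).

Both characterizations concern all proximal parameters bounded away from zero at once. Theorem 3.7 treats one given operator and one given sequence $\{\lambda_n\}\subset(0,\infty)$. If $\sup\eta_n<1$, $\sum\alpha_n=\infty$, and $\delta_n\prec\alpha_n$, it shows that (1.4) converges to $P_Zu$ exactly when its error-free version does.

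## 2. Preliminaries

We use the following standard facts [20]. The resolvent $J_t=(I+tT)^{-1}$ is a nonexpansive mapping defined on all of $H$. The graph of $T$ is sequentially closed in the weak $\times$ strong topology. A bounded linear monotone operator on $H$ is maximal monotone. The set $Z$ is closed and convex, and $z=P_Zu$ satisfies

$$\langle u-z,v-z\rangle\le0,\qquad\forall v\in Z. \tag{2.1}$$

By [21], $z$ is the point $\lim_{t\to\infty}J_tu$ that appears in [10]. We also use

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle,\qquad\forall x,y\in H. \tag{2.2}$$

The first lemma is a two-point form of the usual estimate for a corrected proximal step; compare [6, 22].

**Lemma 2.1.** *Let $\lambda>0$, $\gamma\in[0,1]$, $x+e\in\overline x+\lambda T\overline x$, and $x'+e'\in\overline x'+\lambda T\overline x'$. Put $d=x-\overline x$ and $s=d+e$, and define $d',s'$ likewise. Then*

$$\|(x-\gamma s)-(x'-\gamma s')\|^2\le\|x-x'\|^2+\gamma\big(\|e-e'\|^2-\|d-d'\|^2\big)-\gamma(1-\gamma)\|s-s'\|^2. \tag{2.3}$$

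*In particular, for $v\in Z$,*

$$\|x-\gamma s-v\|^2\le\|x-v\|^2+\gamma\big(\|e\|^2-\|d\|^2\big)-\gamma(1-\gamma)\|s\|^2. \tag{2.4}$$

*Proof.* Since $s\in\lambda T\overline x$ and $s'\in\lambda T\overline x'$, monotonicity gives

$$2\langle s-s',x-x'\rangle\ge2\langle s-s',d-d'\rangle=\|s-s'\|^2+\|d-d'\|^2-\|e-e'\|^2.$$

Expanding the left side of (2.3) proves it. For (2.4), take $x'=\overline x'=v$ and $e'=0$. □

Some rules follow directly from (1.5). The relation $\prec$ is transitive and does not depend on finitely many terms. If $a_n\prec b_n$ and $a_n'\prec b_n$, then $K(a_n+a_n')\prec cb_n$ for all $K,c>0$. If $a_n\prec b_n$, then boundedness of $\{b_n\}$ implies $a_n\to0$, and $\sum a_n=\infty$ implies $\sum b_n=\infty$. Part (i) of the next lemma is a variant of Xu's lemma [5, Lemma 2.5].

**Lemma 2.2.** *Let $a_n\ge0$ and $b_n\in[0,1]$.*

(i) *Suppose that $\sum b_n=\infty$ and $a_n\prec b_n$. If $c\in\mathbb R$ and a real sequence satisfies $V_{n+1}\le(1-b_n)V_n+cb_n+a_n$ for large $n$, then $\limsup V_n\le c$.*

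(ii) *If $0\le t_n\to0$ and $t_{n+1}\ge(1-b_n)t_n+a_n$, then $a_n\prec b_n$.*

(iii) *If $a_n\prec b_n$ fails, there are $c>0$ and infinitely many disjoint finite intervals of indices, on each of which $\sum b_k\le2$ and $\sum a_k\ge c$.*

*Proof.* (i) Given $\epsilon>0$, take a large $N$ as in (1.5). For $n\ge N$, put

$$R_n=\max_{N\le m\le n}\sum_{k=m}^{n-1}(a_k-\epsilon b_k).$$

Then $0\le R_n\le\epsilon$ and $R_{n+1}\ge R_n+a_n-\epsilon b_n$. Hence $W_n=V_n-R_n-c-\epsilon$ satisfies $W_{n+1}\le(1-b_n)W_n$. Thus $\limsup W_n\le0$ and $\limsup V_n\le c+2\epsilon$.

(ii) Summation gives $\sum_{k=m}^{n-1}a_k\le t_n+\sum_{k=m}^{n-1}b_kt_k$.

(iii) Otherwise, for each $\epsilon>0$, every sufficiently late interval with $\sum b_k\le2$ has $\sum a_k<\epsilon$. Any late interval splits into at most $1+\sum b_k$ such intervals: cut whenever the running sum of the $b_k$ reaches one. This gives (1.5). □

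The right sides of (1.6) define an order-preserving map on pairs of $[0,1]$-valued sequences. Its iterates starting from zero increase coordinatewise to a solution. From now on, $(p_n,q_n)$ is any fixed solution with values in $[0,1]$, and

$$\begin{aligned}r_n&=(1-\gamma_n)p_n+\gamma_n\eta_nq_{n+1},& j_n&=p_n-q_n,\\ G_n&=p_n^2+q_{n+1}^2-r_n^2-q_n^2,& F_n&=p_n^2-q_n^2.\end{aligned} \tag{2.5}$$

**Lemma 2.3.** *The following relations hold:*

$$0\le p_{n+1}-r_n=\alpha_n(1-r_n)\le\alpha_n\le p_{n+1}, \tag{2.6}$$

$$j_{n+1}-j_n=\alpha_n(1-r_n)-w_n(p_n+q_{n+1}), \tag{2.7}$$

$$w_n(p_n^2+q_{n+1}^2)\le G_n,\qquad\gamma_n(1-\gamma_n)(p_n-q_{n+1})^2\le G_n, \tag{2.8}$$

$$G_n\le F_n-F_{n+1}+2\alpha_np_{n+1},\qquad\sum_{k=m}^{n-1}G_k\le2+2\sum_{k=m}^{n-1}\alpha_kp_{k+1}. \tag{2.9}$$

*Proof.* The identities $p_{n+1}=\alpha_n+\beta_nr_n$ and $r_n+q_n=(1-w_n)(p_n+q_{n+1})$ give (2.6) and (2.7). Expanding the squares, we find

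$$G_n=w_n(2-w_n)(p_n^2+q_{n+1}^2)+2\gamma_n\eta_n(1-\gamma_n)(p_n-q_{n+1})^2.$$

This implies (2.8), because $\gamma_n=w_n+\gamma_n\eta_n$ and $(p_n-q_{n+1})^2\le p_n^2+q_{n+1}^2$. Finally,

$$G_n+F_{n+1}-F_n=p_{n+1}^2-r_n^2\le2\alpha_np_{n+1},$$

and $|F_n|\le1$. This proves (2.9). □

**Lemma 2.4.** *If $\sum\alpha_n=\infty$ and $\alpha_np_{n+1}\prec\alpha_n$, then $\alpha_n\to0$ and $j_n\to0$.*

*Proof.* We have $\alpha_n^2\le\alpha_np_{n+1}\to0$.

Put $V_n=(j_n^+)^2$. Since $j_{n+1}^+\le j_n^++\alpha_n$ and $j_{n+1}^+\le p_{n+1}$, we have both $V_{n+1}\le V_n+2\alpha_np_{n+1}$ and $V_{n+1}\le p_{n+1}$. Averaging these bounds with weights $\beta_n$ and $\alpha_n$ gives $V_{n+1}\le\beta_nV_n+3\alpha_np_{n+1}$. Thus $j_n^+\to0$ by Lemma 2.2(i).

If $j_m<0$, then $F_m\le-j_m^2$. It therefore remains to exclude the possibility that $F_m\le-2c^2$ for some $c\in(0,1)$ and infinitely many $m$. Put $A=4+6/c$. For such an $m$, choose $n$ with $A\le\sum_{k=m}^{n-1}\alpha_k\le A+1$. If $m$ is large, then $\sum_{k=m}^{n-1}\alpha_kp_{k+1}\le c^2/2$.

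By (2.9), $\sum_{k=m}^{n-1}G_k\le3$, and $F_{k+1}\le-c^2$ for $m\le k<n$. Hence $q_{k+1}\ge c$ for these $k$, and (2.8) yields

$$w_k(p_k+q_{k+1})\le\frac1c\,w_k(p_k+q_{k+1})^2\le\frac2c\,G_k.$$

Summing (2.7) and using $r_k\le p_{k+1}$, we obtain $2\ge j_n-j_m\ge A-1-6/c=3$, a contradiction. □

The last lemma supplies the errors used to prove necessity. Let $H$ be infinite-dimensional, and choose an orthonormal system $u,\varphi_1,\psi_1,\varphi_2,\psi_2,\ldots$ in $H$. Define a bounded linear operator by

$$T_0u=u,\qquad T_0\varphi_l=\psi_l/l,\qquad T_0\psi_l=-\varphi_l/l, \tag{2.10}$$

with $T_0=0$ on the orthogonal complement of this system. Since $\langle T_0x,x\rangle=\langle x,u\rangle^2$, the operator $T_0$ is maximal monotone and its zero nearest to $u$ is $0$.

Let $\lambda>0$, and let $L$ be a linear operator with $\|L\|\le\eta_k$ and $\|L\|<1$. By the contraction principle, the equation

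$$\overline x=(I+\lambda T_0)^{-1}\big(x+L(x-\overline x)\big)$$

has a unique solution, which depends linearly on $x$. Together with $e=L(x-\overline x)$, it satisfies (1.2) and (1.3) at index $k$. We call the map $Sx=x-\gamma_k(x-\overline x+e)$ a *linear step of index $k$ with parameter $\lambda$*. By (2.4), $\|S\|\le1$.

**Lemma 2.5.** *Let $m<n$ and $\ell>0$. There are linear steps $S_k$ of index $k$ with parameters $\lambda_k\ge\ell$, for $m\le k<n$, and vectors $g_m,\ldots,g_n$ such that*

$$\|g_k\|=2,\qquad\langle g_k,u\rangle=p_k,\qquad\sum_{k=m}^{n-1}\|S_kg_k-g_{k+1}\|\le3+4\sum_{k=m}^{n-1}\alpha_k. \tag{2.11}$$

*Proof.* Put $\tau=1/(4(n-m))$. For $m\le k<n$, choose $\tilde\eta_k\in[0,\eta_k]\cap[0,1)$ and $\tilde q_k\in[0,1]$ with $\sigma_k:=\tilde q_k-\tilde\eta_kp_k\ne0$. Take them so close to $\eta_k$ and $q_{k+1}$ that the numbers

$$\tilde r_k=(1-\gamma_k)p_k+\gamma_k\tilde\eta_k\tilde q_k,\qquad\tilde t_k=(1-\gamma_k)\tilde q_k+\gamma_k\tilde\eta_kp_k,\qquad\tilde G_k=p_k^2+\tilde q_k^2-\tilde r_k^2-\tilde t_k^2$$

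satisfy $|\tilde r_k-r_k|+|\tilde G_k-G_k|\le\tau$.

Let $R_k=(4-p_k^2-\tilde q_k^2)^{1/2}\ge\sqrt2$. Fix an integer $l$ so large that

$$\lambda_k:=l|\sigma_k|/R_k\ge\max\{\ell,1/\tau\},\qquad m\le k<n.$$

Identify $\operatorname{span}\{\varphi_l,\psi_l\}$ with $\mathbb C$, so that $T_0$ acts there as multiplication by $i/l$. We construct $g_k=p_ku+\zeta_k$ with $\zeta_k\in\mathbb C$ and $|\zeta_k|^2=4-p_k^2$, starting from any such $\zeta_m$.

Given $\zeta_k$, put $a=\zeta_k/(R_k+i\tilde q_k\operatorname{sgn}\sigma_k)$ and $b=ia\operatorname{sgn}\sigma_k$. Then $u,a,b$ are orthonormal, and

$$\zeta_k=R_ka+\tilde q_kb,\qquad\lambda_kT_0(R_ka)=\sigma_kb.$$

Let $S_k$ be the linear step determined by $\lambda_k$ and $Ly=-\tilde\eta_k(\langle y,b\rangle u+\langle y,u\rangle b)$. Set

$$d=p_ku+\tilde q_kb,\qquad\overline x=R_ka+\lambda_k^{-1}(p_k-\tilde\eta_k\tilde q_k)u,\qquad x=\overline x+d.$$

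Then

$$s:=d+Ld=(p_k-\tilde\eta_k\tilde q_k)u+\sigma_kb=\lambda_kT_0\overline x,$$

so $S_kx=x-\gamma_ks$. Since $\|x-g_k\|\le\tau$, the vector $S_kg_k$ lies within $2\tau$ of

$$g_k-\gamma_ks=\tilde r_ku+\zeta',\qquad\text{where }\zeta'=R_ka+\tilde t_kb,\quad|\zeta'|^2=4-\tilde r_k^2-\tilde G_k.$$

Let $\zeta_{k+1}$ be the positive multiple of $\zeta'$ with modulus $(4-p_{k+1}^2)^{1/2}$. As $|\zeta'|+|\zeta_{k+1}|\ge2$, we have $|\zeta'-\zeta_{k+1}|\le|p_{k+1}-\tilde r_k|+|\tilde G_k|$. Therefore, by (2.6),

$$\|S_kg_k-g_{k+1}\|\le2\tau+2|p_{k+1}-\tilde r_k|+|\tilde G_k|\le4\tau+2\alpha_k+G_k.$$

Summing and applying (2.9) proves (2.11). □

## 3. Main Results

For a sequence satisfying (1.2) and (1.4), we write

$$z=P_Zu,\qquad d_n=x_n-\overline x_n,\qquad s_n=d_n+e_n\in\lambda_nT\overline x_n,\qquad y_n=P_C(x_n-\gamma_ns_n).$$

The bracket in (1.4) equals $x_n-\gamma_ns_n+\delta_n(f_n-x_n)$. Hence

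$$x_{n+1}=\alpha_nu+\beta_ny_n+h_n,\qquad\|h_n\|\le\delta_n\|f_n-x_n\|. \tag{3.1}$$

**Theorem 3.1.** *Let $H$ be an infinite-dimensional real Hilbert space. Let control sequences be given, and let $(p_n,q_n)$ be any solution of (1.6) with values in $[0,1]$. The following statements are equivalent.*

(a) *The control sequences are admissible in $H$.*

(b) *Every sequence satisfying (1.2)–(1.4) converges strongly to $P_Zu$ whenever $C=H$, $T$ is bounded, linear, and monotone, and $\lambda_n\to\infty$.*

(c) *The following control conditions hold:*

 (i) $\sum_{n=0}^\infty\alpha_n=\infty$,

 (ii) $\delta_n\prec\alpha_n$,

 (iii) $\alpha_np_{n+1}\prec\alpha_n$.

*Moreover, in a Hilbert space of any dimension, (c) and $\liminf\lambda_n>0$ imply $x_n\to P_Zu$ even if (1.3) is relaxed to*

$$\|e_n\|^2\le\eta_n^2\|x_n-\overline x_n\|^2+\mu_n,\qquad\text{where }\mu_n\ge0\text{ and }\gamma_n\mu_n\prec\alpha_n. \tag{3.2}$$

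*Proof.* Clearly (a) implies (b). We begin with necessity: assume (b). We test it on three operators.

First take $T=I$, $\|u\|=1$, $x_0=0$, $f_n=x_n$, and any $\lambda_n\to\infty$. The choice

$$\overline x_n=\frac{1-\eta_n}{\lambda_n+1-\eta_n}\,x_n,\qquad e_n=-\eta_nd_n$$

satisfies (1.2) and (1.3). It gives $x_n=t_nu$ with $t_n\in[0,1]$ and

$$t_{n+1}\ge\alpha_n+\beta_n(1-w_n)t_n\ge(1-w_n)t_n+\alpha_n(1-t_n).$$

Since $t_n\to0$, Lemma 2.2(ii) yields

$$\alpha_n\prec w_n,\qquad\text{and in particular }\alpha_n\to0. \tag{3.3}$$

Next take $T=0$, $u=0$, $e_n=0$, and $x_0=f_n=v$ with $\|v\|=1$. Then $x_n=t_nv$, where $t_n\in[0,1]$, $t_0=1$, and

$$t_{n+1}=\beta_nt_n+\beta_n\delta_n(1-t_n).$$

Again $t_n\to0$. As $t_n\ge\prod_{k<n}\beta_k$ and every $\beta_k$ is positive, (i) follows. Lemma 2.2(ii) and $\beta_n(1-t_n)\to1$ give (ii). So far we have used only that $H\ne\{0\}$.

Finally, suppose that (iii) fails, and take $T_0$ and $u$ from (2.10). By Lemma 2.2(iii), there are $c>0$ and disjoint finite intervals $I_1,I_2,\ldots$ such that

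$$\sum_{k\in I_\nu}\alpha_k\le2,\qquad\sum_{k\in I_\nu}\alpha_kp_{k+1}\ge c.$$

On $I_\nu$, use the linear steps of Lemma 2.5 with $\ell=\nu$. At every other index $k$, use the linear step with $L=0$ and $\lambda_k=k+1$. Then $\lambda_k\to\infty$. The sequence

$$x_0=0,\qquad x_{k+1}=\alpha_ku+\beta_kS_kx_k$$

stays in the unit ball and satisfies (1.2)–(1.4) with $f_k=x_k$. By (b), $x_k\to0$.

Fix $\kappa\in(0,1)$, and choose an interval $I_\nu=\{m,\ldots,n-1\}$ such that $\|x_k\|\le\kappa^2$ for all $k\ge m$. Let $g_m,\ldots,g_n$ be its vectors from Lemma 2.5, and put $\Delta_k=\|S_kg_k-g_{k+1}\|$. Then $\sum_{k\in I_\nu}\Delta_k\le11$. For $k\in I_\nu$, the point $y_k=S_kx_k$ satisfies

$$\|y_k-\kappa g_{k+1}\|\le\|x_k-\kappa g_k\|+\kappa\Delta_k,$$

and both norms are at most $3\kappa$. Also,

$$\langle u-y_k,x_{k+1}-\kappa g_{k+1}\rangle\le4\kappa^2-\kappa p_{k+1}.$$

Since $x_{k+1}=y_k+\alpha_k(u-y_k)$, inequality (2.2) gives

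$$\|x_{k+1}-\kappa g_{k+1}\|^2\le\|x_k-\kappa g_k\|^2+6\kappa^2\Delta_k+8\kappa^2\alpha_k-2\kappa\alpha_kp_{k+1}.$$

Summation over $I_\nu$ yields $2\kappa c\le(9+66+16)\kappa^2$. This is false for small $\kappa$, so (iii) holds.

We turn to sufficiency. Let $H$ have any dimension, and assume (c), (3.2), and $\liminf\lambda_n>0$. Below, $M$ denotes a constant independent of $n$ that may change from line to line.

*Step 1 (boundedness and basic estimates).* This step uses only (i), (ii), and (3.2). By (2.4) with $\gamma=1$,

$$\|\overline x_n-e_n-z\|^2\le\|x_n-z\|^2+\mu_n.$$

Since $z\in C$, convexity of the squared norm gives

$$\|x_{n+1}-z\|^2\le\beta_n\|x_n-z\|^2+\alpha_n\|u-z\|^2+\gamma_n\mu_n+\delta_n\|f_n-z\|^2.$$

Thus $\{x_n\}$ is bounded by Lemma 2.2(i). Put

$$\rho_n=(\|d_n\|^2+\mu_n)^{1/2},\qquad D_n=w_n\rho_n^2+\gamma_n(1-\gamma_n)\|s_n\|^2.$$

Then $\|s_n\|\le2\rho_n$. From (2.4) and $w_n\le\gamma_n(1-\eta_n^2)$, we obtain

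$$\|y_n-z\|^2\le\|x_n-z\|^2-D_n+2\gamma_n\mu_n. \tag{3.4}$$

Hence $\{y_n\}$ is bounded as well. Now (3.1) and (2.2) imply

$$\|x_{n+1}-y_n\|\le M(\alpha_n+\delta_n), \tag{3.5}$$

$$\|x_{n+1}-z\|^2\le\beta_n\|y_n-z\|^2+2\alpha_n\langle u-z,x_{n+1}-z\rangle+M\delta_n. \tag{3.6}$$

*Step 2 (a bound in the direction of the anchor).* Fix $\epsilon>0$ and define the Lipschitz function

$$\Theta(x)=\big(\langle u-z,x-z\rangle-\epsilon\big)^+.$$

We claim that there is $K>0$ such that, for $n\ge1$,

$$\Theta(x_n)\le K\rho_n,\qquad\Theta(y_n)\le K\rho_n,\qquad|\Theta(x_n)-\Theta(y_n)|\le K\gamma_n\|s_n\|. \tag{3.7}$$

If the first bound fails for every $K$, choose indices $n_l$, not necessarily distinct, with $\Theta(x_{n_l})>l\rho_{n_l}$. Then $\rho_{n_l}\to0$. Since $\inf\lambda_n>0$, both $d_{n_l}$ and $s_{n_l}/\lambda_{n_l}\in T\overline x_{n_l}$ tend to zero. A weak cluster point $v$ of $\{x_{n_l}\}$ therefore belongs to $Z$. It satisfies $\langle u-z,v-z\rangle\ge\epsilon$, contrary to (2.1).

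For $n\ge1$ we have $x_n\in C$, so $\|y_n-x_n\|\le\gamma_n\|s_n\|\le2\rho_n$. The other two bounds follow after enlarging $K$.

*Step 3 (a telescoping estimate).* From now on, $M$ may depend on $\epsilon$. Put $j_n'=r_n-q_{n+1}$. By (2.6) and Lemma 2.4, $j_n\to0$ and $j_n'\to0$. Consequently,

$$\omega_n:=\alpha_np_{n+1}+\delta_n+\gamma_n\mu_n+\alpha_n(|j_n|+|j_n'|)\prec\alpha_n.$$

The equations (1.6) give

$$j_n=(1-\gamma_n)(p_n-q_{n+1})+w_np_n,\qquad j_n'=(1-\gamma_n)(p_n-q_{n+1})-w_nq_{n+1}.$$

Using (3.7), the Cauchy–Schwarz inequality, and (2.8), we deduce that

$$\begin{aligned}j_n\Theta(x_n)-j_n'\Theta(y_n)&\le K\big[\gamma_n(1-\gamma_n)|p_n-q_{n+1}|\,\|s_n\|+w_n(p_n+q_{n+1})\rho_n\big]\\&\le K\sqrt{3G_nD_n}\le\tfrac14D_n+3K^2G_n.\end{aligned}$$

Since $\alpha_n=j_{n+1}-j_n'+\alpha_nr_n$, we also have the identity

$$\begin{aligned}\alpha_n\Theta(x_{n+1})={}&\big[j_{n+1}\Theta(x_{n+1})-j_n\Theta(x_n)\big]+\big[j_n\Theta(x_n)-j_n'\Theta(y_n)\big]\\&+j_n'\big[\Theta(y_n)-\Theta(x_{n+1})\big]+\alpha_nr_n\Theta(x_{n+1}).\end{aligned}$$

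Its last two terms are at most $M\omega_n$, by (3.5) and $r_n\le p_{n+1}$. Set $B_n=j_n\Theta(x_n)-3K^2F_n$, and note that $|F_n|\le2|j_n|$. Estimating $G_n$ by (2.9), we arrive at

$$\alpha_n\Theta(x_{n+1})\le B_{n+1}-B_n+\tfrac14D_n+M\omega_n,\qquad|B_n|\le M|j_n|. \tag{3.8}$$

*Step 4 ($x_n\to z$).* By Lemma 2.4, $\beta_n\ge1/2$ for large $n$. Insert (3.4) and (3.8) into (3.6), using $\langle u-z,x-z\rangle\le\epsilon+\Theta(x)$. The coefficient of $D_n$ is $1/2-\beta_n\le0$, so

$$\|x_{n+1}-z\|^2\le\beta_n\|x_n-z\|^2+2(B_{n+1}-B_n)+2\epsilon\alpha_n+M\omega_n.$$

As $\alpha_n|B_n|\le M\omega_n$, the numbers $V_n=\|x_n-z\|^2-2B_n$ satisfy

$$V_{n+1}\le\beta_nV_n+2\epsilon\alpha_n+M\omega_n$$

for large $n$. Lemma 2.2(i) and $B_n\to0$ give $\limsup\|x_n-z\|^2\le2\epsilon$. Since $\epsilon$ is arbitrary, $x_n\to z$. □

*Remark 3.2.* The sufficiency part extends to arbitrary $\lambda_n>0$. Put $\ell_n=\min\{1,\lambda_n\}$, and require (iii) for the system (1.6) formed with $\eta_n^*=1-(1-\eta_n)\ell_n^2$ in place of $\eta_n$. With $w_n^*=\gamma_n(1-\eta_n^*)$ and $\rho_n^*=\rho_n/\ell_n$, we have $w_n\rho_n^2=w_n^*(\rho_n^*)^2$ and $\|s_n\|/\lambda_n\le2\rho_n^*$. Steps 2–4 therefore apply with $w_n^*$ and $\rho_n^*$.

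In the next two corollaries, the system (1.6) is eliminated.

**Corollary 3.3.** *Let the control sequences satisfy $\sum\alpha_n=\infty$ and $\delta_n\prec\alpha_n$. They are admissible in every real Hilbert space if*

$$\chi_n:=\frac{\alpha_n^2}{\alpha_n+w_n+w_{n+1}}\prec\alpha_n, \tag{3.9}$$

*where $0/0=0$. This holds, in particular, if $\alpha_n=o(w_n+w_{n+1})$. If $1-\gamma_n=O(w_n)$, for example if $\gamma_n\equiv1$, then (3.9) is also necessary for admissibility in an infinite-dimensional space.*

*Proof.* We have $p_{k+1}^2\le r_k^2+2\alpha_k$ and $r_k^2\le p_k^2+q_{k+1}^2$. Hence (2.8) gives

$$(\alpha_k+w_k+w_{k+1})p_{k+1}^2\le G_k+G_{k+1}+3\alpha_k.$$

By (2.9), the sum of the right side over any finite interval is at most $7(1+\sum\alpha_k)$. On that interval, the Cauchy–Schwarz inequality yields

$$\sum\alpha_kp_{k+1}\le\Big[7\Big(1+\sum\alpha_k\Big)\sum\chi_k\Big]^{1/2}.$$

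Thus (3.9) implies (iii).

Conversely, suppose that $1-\gamma_n\le Kw_n$ for large $n$, so that $1-\gamma_n\eta_n\le(K+1)w_n$. By (1.6), $q_{n+1}\ge\gamma_{n+1}\eta_{n+1}p_{n+1}$, and therefore

$$\alpha_n\le(1-\beta_n\gamma_n\eta_n\gamma_{n+1}\eta_{n+1})p_{n+1}\le(K+1)(\alpha_n+w_n+w_{n+1})p_{n+1}.$$

Hence $\chi_n\le(K+1)\alpha_np_{n+1}$ for large $n$, and (iii) implies (3.9). □

**Corollary 3.4.** *Let $H\ne\{0\}$ and $\sup\eta_n=\eta<1$. The control sequences are admissible in $H$ if and only if $\sum\alpha_n=\infty$ and $\delta_n\prec\alpha_n\prec\gamma_n$. In that case, $e_n\to0$ for every sequence satisfying (1.2)–(1.4) with $\liminf\lambda_n>0$.*

*Proof.* Necessity follows from the tests $T=I$ and $T=0$ in the proof of Theorem 3.1, since $w_n\le\gamma_n$.

For sufficiency, note that $\sum\gamma_n=\infty$. Iterating the second equation of (1.6) then gives $q_m\le\eta\sup_{k\ge m}p_k$. On the other hand,

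$$p_{n+1}\le(1-\gamma_n)p_n+\gamma_nq_{n+1}+\alpha_n.$$

By Lemma 2.2(i), $\limsup p_n\le\limsup q_n\le\eta\limsup p_n$. Hence $p_n\to0$, and Theorem 3.1 applies.

Finally, $\overline x_n=J_{\lambda_n}(x_n+e_n)$ implies $\|d_n\|\le2\|x_n-z\|+\|e_n\|$. Thus $(1-\eta)\|e_n\|\le2\eta\|x_n-z\|\to0$. □

Corollary 3.4 contains Theorem CLN, after discarding finitely many initial steps so that $\alpha_n<1$. We next treat finite-dimensional spaces.

**Theorem 3.5.** *Let $1\le\dim H<\infty$. The control sequences are admissible in $H$ if and only if (1.8) holds.*

*Proof.* The tests $T=I$ and $T=0$ again prove necessity.

Assume (1.8), and let $\{x_n\}$ satisfy (1.2)–(1.4) with $\liminf\lambda_n>0$. Step 1 above applies with $\mu_n=0$. Put $A_n=\operatorname{dist}(x_n,Z)^2$. Using (2.4) with $v=P_Zx_n$, and then (3.5), we obtain

$$A_{n+1}\le A_n-w_n\|d_n\|^2+M(\alpha_n+\delta_n).$$

Fix $\epsilon>0$. If $d_{n_l}\to0$ along some sequence of indices, then every cluster point of $\{x_{n_l}\}$ lies in $Z$, as in Step 2. By compactness, $A_{n_l}\to0$. Thus $\|d_n\|$ is bounded away from zero on $\{n:A_n\ge\epsilon\}$. Since $\{A_n\}$ is bounded, there is $c\in(0,1]$ with $\|d_n\|^2\ge c(A_n-\epsilon)$ for all $n$. Consequently,

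$$A_{n+1}\le(1-cw_n)A_n+\epsilon cw_n+M(\alpha_n+\delta_n).$$

By (1.8), $\sum w_n=\infty$ and $M(\alpha_n+\delta_n)\prec cw_n$. Lemma 2.2(i) gives $\limsup A_n\le\epsilon$, and hence $A_n\to0$.

It follows from (2.1) that $\limsup\langle u-z,x_n-z\rangle\le0$. Now (3.4), (3.6), and Lemma 2.2(i) show that $x_n\to z$. □

*Example 3.6.* Let $\delta_n\equiv0$.

(1) Suppose that $\alpha_n=(n+2)^{-a}$ and $w_n=(n+2)^{-b}$ with $a>0$ and $b\ge0$. Corollary 3.3 and the necessity of (1.8) show that, in any nonzero Hilbert space, admissibility is equivalent to $b<a\le1$.

(2) Let $\alpha_n=1/(n+2)$ and $\gamma_n\equiv1$. Take $\eta_n=0$ for even $n$ and $\eta_n=1$ for odd $n$. Then $w_n+w_{n+1}=1$, so these sequences are admissible in every Hilbert space.

(3) Keep $\alpha_n$ and $\gamma_n$ as in (2). Take $\eta_n=0$ if $3\mid n$, and $\eta_n=1-\alpha_n$ otherwise. Since

$$\sum_{k=m}^{n-1}\alpha_k\le3\alpha_m\Big(1+\sum_{k=m}^{n-1}w_k\Big),$$

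condition (1.8) holds. However, $\chi_n\ge\alpha_n/3$ for $n\equiv1\pmod3$, so (3.9) fails. These sequences are admissible in every finite-dimensional Hilbert space and in no infinite-dimensional one.

Our last main result fixes the operator and the proximal parameters. Transferring convergence between two evolutions is a classical theme (see [23]). Here the transfer requires neither summability nor decay of the tolerances.

**Theorem 3.7.** *Let $H$ be any real Hilbert space and $\{\lambda_n\}\subset(0,\infty)$ any sequence. Suppose that the control sequences satisfy $\sup\eta_n<1$, $\sum\alpha_n=\infty$, and $\delta_n\prec\alpha_n$. Let $\{x_n\}$ satisfy (1.2)–(1.4), and define*

$$x_0'\in C,\qquad x_{n+1}'=\alpha_nu+\beta_n\big[(1-\gamma_n)x_n'+\gamma_nJ_{\lambda_n}x_n'\big]. \tag{3.10}$$

*If one of $\{x_n\}$ and $\{x_n'\}$ converges weakly to $z=P_Zu$, then both converge strongly to $z$.*

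*Proof.* The sequence $\{x_n'\}$ stays in $C$ and is an instance of (1.4) with $e_n=0$ and $\delta_n=0$. Denote its associated quantities by $d_n'$ and $y_n'$. Step 1 of the proof of Theorem 3.1 applies to both sequences.

Choose $\eta\in(0,1)$ with $\eta_n\le\eta$ for all $n$, and put $\kappa=\eta^2/(1-\eta^2)$. By (2.3),

$$\|y_n-y_n'\|^2\le\|x_n-x_n'\|^2+\gamma_nE_n,\qquad E_n:=\eta^2\|d_n\|^2-\|d_n-d_n'\|^2.$$

Clearly $E_n\le\kappa(1-\eta^2)\|d_n\|^2$. Maximizing $E_n$ over $d_n$ also gives $E_n\le\kappa\|d_n'\|^2$. Moreover, by (2.4),

$$\gamma_n(1-\eta^2)\|d_n\|^2\le\|x_n-z\|^2-\|y_n-z\|^2,\qquad\gamma_n\|d_n'\|^2\le\|x_n'-z\|^2-\|y_n'-z\|^2.$$

Thus, whether $(\hat x_n,\hat y_n)$ denotes $(x_n,y_n)$ or $(x_n',y_n')$, we have

$$\|y_n-y_n'\|^2+\kappa\|\hat y_n-z\|^2\le V_n:=\|x_n-x_n'\|^2+\kappa\|\hat x_n-z\|^2.$$

Together with (3.1) and (3.6), this yields

$$V_{n+1}\le\beta_nV_n+2\kappa\alpha_n\langle u-z,\hat x_{n+1}-z\rangle+M\delta_n.$$

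Take for $\{\hat x_n\}$ the sequence that converges weakly to $z$. Lemma 2.2(i) gives $V_n\to0$, so both sequences converge strongly to $z$. □

## 4. Applications

We now specialize to the minimization of a proper, convex, lower semicontinuous function $f:H\to(-\infty,+\infty]$ that attains its minimum. Its subdifferential is maximal monotone, and the zeros of $\partial f$ are the minimizers of $f$ [20]. With $C=H$, conditions (1.2) and (1.3) ask for a pair $(\overline x_n,v_n)$ such that

$$v_n\in\partial f(\overline x_n),\qquad\|\lambda_nv_n+\overline x_n-x_n\|\le\eta_n\|\overline x_n-x_n\|. \tag{4.1}$$

**Theorem 4.1.** *Let $f$ be as above, $x_0,u\in H$, $\{f_n\}$ a bounded sequence in $H$, and $\liminf\lambda_n>0$. Let the control sequences satisfy (1.7), and let*

$$x_{n+1}=\alpha_nu+\beta_n\big[x_n-\gamma_n\lambda_nv_n+\delta_n(f_n-x_n)\big], \tag{4.2}$$

*with $v_n$ as in (4.1). Then $\{x_n\}$ converges in norm to the minimizer of $f$ closest to $u$. If $H$ is finite-dimensional, (1.7) may be replaced by (1.8).*

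*Proof.* Put $T=\partial f$ and $e_n=\lambda_nv_n+\overline x_n-x_n$. Then (4.1) and (4.2) become (1.2)–(1.4), and Theorems 3.1 and 3.5 apply. □

The second application allows vanishing proximal parameters. It is a discrete, inexact counterpart of the result of Cominetti, Peypouquet, and Sorin [24] on regularized subgradient flows.

**Theorem 4.2.** *Let $f$ be as above, $x_0,u\in H$, $\lambda_n>0$, and $0\le\eta_n\le\eta<1$. Suppose that $\{\alpha_n\}\subset[0,1)$ satisfies $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\alpha_n/\lambda_n\to0$. Let*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)(x_n-\lambda_nv_n), \tag{4.3}$$

*with $v_n$ as in (4.1). Then $\{x_n\}$ converges in norm to the minimizer $z$ of $f$ closest to $u$.*

*Proof.* By Theorem 3.7, it is enough to treat the exact iteration, for which $y_n=J_{\lambda_n}x_n$. The sequences $\{x_n\}$ and $\{y_n\}$ are bounded. With $a_n=f(y_n)-f(z)\ge0$, the subgradient inequality gives

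$$\|y_n-z\|^2\le\|x_n-z\|^2-2\lambda_na_n.$$

For every $\epsilon>0$ there is $K$ such that $\langle u-z,y_n-z\rangle\le\epsilon+Ka_n$ for all $n$. Otherwise, along some sequence of indices, $a_n\to0$ while $\langle u-z,y_n-z\rangle>\epsilon$. By weak lower semicontinuity, a weak cluster point of these $y_n$ would be a minimizer violating (2.1).

Expanding $\|x_{n+1}-z\|^2$, we now obtain

$$\|x_{n+1}-z\|^2\le\beta_n\|x_n-z\|^2-2\beta_n(\lambda_n-K\alpha_n)a_n+2\epsilon\alpha_n+\alpha_n^2\|u-z\|^2.$$

For large $n$ we have $\lambda_n\ge K\alpha_n$. Lemma 2.2(i) then gives $\limsup\|x_n-z\|^2\le2\epsilon$, and the conclusion follows. □
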